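# On the Superlinear Convergence of an Interior Point Method under a Hölder Error Bound of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Liu and Nocedal proved that, near a regular solution of a nonlinear program, one inexact Newton step per barrier parameter keeps the slacks positive, passes the barrier stopping test and converges superlinearly. We obtain these three properties for sufficiently smooth non-convex problems whose solution set satisfies a Hölder error bound of arbitrary order $\kappa$. No constraint qualification, strict complementarity, second order condition or analyticity is assumed, and Lagrange multipliers need not exist.

The Newton step is applied to a regularized, generically perturbed barrier system, at a point extrapolated from earlier iterates. The iteration starts from an accurate solution of one barrier problem with a small parameter, and has a finite initial phase. For an isolated solution and exact linear solves, $18\kappa$ derivatives suffice. With $\kappa-1$ derivatives, no deterministic method converges superlinearly on all such problems.

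*Key words:* interior point method, nonlinear programming, degeneracy, Hölder error bound, extrapolation, superlinear convergence.

## 1. Introduction

We are concerned with the rate at which interior point methods can solve

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^q$ and $g:\mathbf R^n\to\mathbf R^t$ need not be convex.

Byrd, Liu and Nocedal [4] consider a KKT point satisfying linear independence, strict complementarity and second order sufficiency. They show that one full inexact primal-dual Newton step per barrier parameter (i) obeys the fraction to the boundary rule, (ii) passes the barrier stopping test, and (iii) converges superlinearly. Under the same regularity, Gould, Orban, Sartenaer and Toint [11] obtain componentwise rates, and Heeman and Forsgren [12] obtain higher orders from higher derivatives.

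Later work has relaxed the regularity in several ways. Vicente and Wright [19] replace linear independence by the Mangasarian–Fromovitz condition. Stabilized SQP, which is not an interior method, needs only second order sufficiency [8]. Proximal Newton methods tolerate Hölder error bounds in a restricted range of exponents [13].

The results closest to ours exploit algebraic or analytic structure, which gives the path an expansion in fractional powers of its parameter. This idea is used for singular solutions of analytic equations in [15], and for linear complementarity in [18]. Mohammad-Nezhad, Sampourmahani and Terlaky [14] use it for semidefinite programs, given a suitable reparametrization exponent and a regularity condition on their predictor. Basu and Mohammad-Nezhad [1] study the corresponding paths for polynomial and definable nonlinear programs.

In this paper we prove (i)–(iii) for finitely differentiable non-convex problems, under an error bound whose order may be arbitrarily high. We know of no earlier result of this kind for an interior point method. The step of [4] must be changed for this purpose. On the problem of minimizing $x^\kappa$ subject to $x\ge0$, it maps a point of the central path to $x^+=\big(1-(1-\mu^+/\mu)/\kappa\big)x$, however small $\mu^+$ is.

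To describe the method, let $c(x,s)=(h(x),\,g(x)+s)$ and, for $s>0$,

$$\psi_\mu(x,s)=f(x)+\frac{\rho_\mu}{2}\|x-\bar x\|^2+\mu v^Tx-\mu\sum_{j=1}^t\ln s_j+\frac{1}{2\mu}\|c(x,s)\|^2. \tag{1.2}$$

This is a penalty-barrier function of the type used in [9, 10], with a Tikhonov term and a small linear term added. The vectors $\bar x$ and $v$ are fixed, and $\rho_\mu$ is specified below. With $z=(x,s,\lambda_E,\lambda_I)$, the stationarity conditions are $F_\mu(z)=0$, where

$$F_\mu(z)=\begin{pmatrix}\nabla f(x)+A_h(x)\lambda_E+A_g(x)\lambda_I+\rho_\mu(x-\bar x)+\mu v\\ S\lambda_I-\mu e\\ h(x)-\mu\lambda_E\\ g(x)+s-\mu\lambda_I\end{pmatrix}. \tag{1.3}$$

Here the columns of $A_h$ and $A_g$ are the constraint gradients, $S=\operatorname{diag}(s)$ and $e=(1,\dots,1)^T$. For $\mu=0$ these are the KKT equations of (1.1).

When the parameter is reduced from $\mu$ to $\mu^+$, we form a linear combination $\hat z$ of earlier iterates and take one step:

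$$F'_{\mu^+}(\hat z)\,d=-F_{\mu^+}(\hat z)+r,\qquad z^+=\hat z+d. \tag{1.4}$$

The residual is controlled as in [4], by

$$\|r\|\le M_1\|F_{\mu^+}(\hat z)\|^{1+\alpha}, \tag{1.5}$$

with fixed $M_1>0$ and $0<\alpha\le1$. We put $N=\lceil 1+4/\alpha\rceil\ge5$.

**Assumptions I.**

1. (Error bound) $X^*$ is a compact set of feasible points on which $f$ has the value $f^*$, and $U$ is a closed ball of radius $R$ centered at a point $x^*\in X^*$. For some $\sigma>0$ and some integer $\kappa\ge2$,
$$(f(x)-f^*)_++\|h(x)\|+\|g(x)_+\|\ \ge\ \sigma\operatorname{dist}(x,X^*)^\kappa\qquad\text{for all }x\in U. \tag{1.6}$$

2. (Regularization) One of two cases holds.
   - Case (a): $X^*=\{x^*\}$, $\rho_\mu=0$ and $b=2\kappa$.
   - Case (b): $X^*$ is arbitrary, $\rho_\mu=\mu^{1/(4\kappa)}$ and $b=8\kappa^2$.

3. (Smoothness) The functions $f,g,h$ are of class $C^k$, where $k=(N+4)b$.

Second order sufficiency implies (1.6) with $\kappa=2$. If the functions are analytic, the Łojasiewicz inequality [2] gives (1.6), for some $\kappa$, at every local minimizer. The problem of minimizing $x$ subject to $x^2\le0$ satisfies (1.6), although it has neither multipliers nor strictly feasible points. For $\alpha=1$ we have $k=18\kappa$ in case (a) and $k=72\kappa^2$ in case (b). Only first and second derivatives are ever evaluated.

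The main result is Theorem 5.1. It holds for almost all $v$ and, in case (b), almost all $\bar x$ near $x^*$, provided the iteration starts from an accurate solution of (1.2) with $\mu$ small. The central estimate is that the inverse Jacobian is $O(\mu^{-3})$ at such solutions, *however degenerate the problem is*. Because this exponent is absolute, a Taylor polynomial of known degree can stand in for the problem in the analysis.

Passing to Taylor polynomials in order to use semialgebraic bounds is an idea from Yomdin's quantitative Sard theory [20]. Generic linear perturbations are also a standard device; see [6].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max(u,0)$ componentwise, and $\lambda=(\lambda_E,\lambda_I)$. In Sections 2–4, constants in $O(\cdot)$ and the meaning of "small $\mu$" may depend on the problem and on $\bar x,v,\alpha,M_1$. They do not depend on the iterates, or on the memory length $m$ introduced in Section 3. Assumptions I are in force in Sections 2–5.

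## 2. Some Properties of the Barrier Problem

The aim of this section is to show that accurate solutions of (1.2) lie very near finitely many algebraic curves. We first identify their limit.

**Lemma 2.1** *For almost every $\bar x$ there are $p\in X^*$ and $\eta>0$ such that*

$$\|y-\bar x\|^2-\|p-\bar x\|^2\ge\eta\|y-p\|^2\qquad\text{for all }y\in X^*. \tag{2.1}$$

**Proof.** The function $u(w)=\max_{y\in X^*}(w^Ty-\frac12\|y\|^2)$ is finite and convex. By Alexandrov's theorem [7], it has a second order expansion at almost every $\bar x$. At such a point the maximizer is $p=\nabla u(\bar x)$, and for some $A>0$ and all small $w$,

$$u(\bar x+w)\le u(\bar x)+p^Tw+A\|w\|^2.$$

Since $X^*$ is bounded, we may take $w=\eta(y-p)$ with one small $\eta\le1/(2A)$ for all $y\in X^*$. Bounding the left side below by $(\bar x+w)^Ty-\frac12\|y\|^2$ gives (2.1). □

In case (b) we fix such an $\bar x$ with $\|\bar x-x^*\|<R/2$. Then $\|p-x^*\|\le2\|\bar x-x^*\|<R$, so $p$ is interior to $U$. In case (a) we put $p=x^*$.

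We call $z$ a *starting point for $\mu$* if $x\in U$, $s>0$, $\lambda_I>0$ and

$$\|F_\mu(z)\|\le\mu^{N+4},\qquad \psi_\mu(x,s)\le\inf\{\psi_\mu(x',s'):x'\in U,\ s'>0\}+\sqrt\mu. \tag{2.2}$$

The next lemma is the only place where the error bound is used.

**Lemma 2.2** *For every $v$ there is $\Gamma>0$ such that, for small $\mu$, starting points exist and all of them belong to*

$$\mathcal R_\mu(\Gamma)=\{z:\ \|x-p\|\le\Gamma\mu^{1/b},\ \|\lambda\|\le\Gamma\mu^{-1/2}\}.$$

**Proof.** At the pair $(p,\ \mu e-g(p))$, the value of $\psi_\mu$ is $f^*+\frac12\rho_\mu\|p-\bar x\|^2+O(\mu\ln(1/\mu))$. For $x\in U$ and $s>0$ we have

$$\ln s_j\le s_j\le\|c\|+O(1),\qquad t\mu\|c\|\le\frac{\|c\|^2}{4\mu}+t^2\mu^3.$$

The second inequality in (2.2) therefore implies, for small $\mu$,

$$f(x)-f^*+\frac{\rho_\mu}{2}\left(\|x-\bar x\|^2-\|p-\bar x\|^2\right)+\frac{\|c\|^2}{4\mu}\le2\sqrt\mu. \tag{2.3}$$

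Hence $\|c\|=O(\sqrt\mu)$ and, since $s>0$, also $\|h(x)\|+\|g(x)_+\|=O(\sqrt\mu)$. Let $y\in X^*$ be nearest to $x$, and let $D=\|x-y\|$. From (1.6) and (2.3),

$$D^\kappa=O(\rho_\mu+\sqrt\mu).$$

In case (a) this says that $\|x-p\|=O(\mu^{1/b})$.

In case (b) it gives $D=O(\mu^{1/(4\kappa^2)})$. If $f(x)<f^*$, then (1.6) gives the better bound $D=O(\mu^{1/(2\kappa)})=O(\rho_\mu^2)$, and so $f^*-f(x)=f(y)-f(x)=O(\rho_\mu^2)$. Thus $f(x)-f^*\ge-O(\rho_\mu^2)$ whatever its sign. Since $\sqrt\mu\le\rho_\mu^2$, (2.3) yields

$$\|x-\bar x\|^2-\|p-\bar x\|^2\le O(\rho_\mu).$$

By (2.1), $\|y-p\|^2=O(\rho_\mu+D)$, and again $\|x-p\|=O(\mu^{1/b})$.

The first inequality in (2.2) gives $\|c-\mu\lambda\|\le\mu^{N+4}$, so $\lambda=O(\mu^{-1/2})$.

It remains to prove existence. The function $\psi_\mu$ tends to infinity, uniformly in $x\in U$, as $s$ leaves the compact subsets of the open orthant. The infimum in (2.2) is therefore attained. Our bound on $x$ used only the second inequality in (2.2), so the minimizing $x$ is interior to $U$. Setting $\lambda=c/\mu$ gives $F_\mu(z)=0$ and $\lambda_I>0$. □

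Let $\tilde f,\tilde g,\tilde h$ be the Taylor polynomials of degree $k-1$ at $p$, and define $\tilde F_\mu$ from them by (1.3). Since $k/b=N+4$ and $b\ge4$, we have on $\mathcal R_\mu(2\Gamma)$

$$\begin{aligned}\|F_\mu-\tilde F_\mu\|&=O(\mu^{-1/2+(k-1)/b})=O(\mu^{N+13/4}),\\ \|F'_\mu-\tilde F'_\mu\|&=O(\mu^{-1/2+(k-2)/b})=O(\mu^{N+3}).\end{aligned} \tag{2.4}$$

For given $x$, the last three blocks of $\tilde F_\mu$ vanish at the point $Z(x,\mu)=(x,\tilde s,\tilde\lambda_E,\tilde\lambda_I)$ defined by

$$\tilde\lambda_E=\frac{\tilde h(x)}{\mu},\qquad(\tilde\lambda_I)_j=\beta\!\left(\frac{\tilde g_j(x)}{\mu}\right),\qquad\tilde s=\mu\tilde\lambda_I-\tilde g(x),$$

where $\beta(u)=\frac12(u+\sqrt{u^2+4})$. Both $\tilde s_j$ and $(\tilde\lambda_I)_j$ are positive and their product is $\mu$, so

$$\tilde s_j+\mu(\tilde\lambda_I)_j\ge2\mu. \tag{2.5}$$

Write the first block of $\tilde F_\mu(Z(x,\mu))$ as $G(x,\mu)+\mu v$. The maps $Z$ and $G$ are smooth for $\mu>0$, semialgebraic, and independent of $v$. As functions of $x\in U$ they have Lipschitz constants $O(1/\mu)$.

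We use the following standard facts [3, 5].

- Sets and functions defined from semialgebraic ones by first order formulas are semialgebraic.
- Finitely many semialgebraic sets admit a common cylindrical cell decomposition. It can be refined so that finitely many given semialgebraic maps are $C^1$ on the open cells of their domains. The cells that are not open have measure zero.
- A semialgebraic function of $\mu>0$ has, near zero, a convergent expansion in integer powers of some root of $\mu$, with finitely many negative powers. This is its Puiseux expansion.

The next lemma shows that degeneracy has only a bounded effect on the sensitivity to a generic linear term.

**Lemma 2.3** *There is an open set $\mathcal V\subset\mathbf R^n$ of full measure with the following property. For each $v\in\mathcal V$ there are an open cube $V\ni v$, a number $\mu'>0$, and finitely many semialgebraic $C^1$ maps $X_j:V\times(0,\mu')\to U$ such that:*

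1. *for $(w,\mu)\in V\times(0,\mu')$, the solutions $x\in U$ of $G(x,\mu)+\mu w=0$ are exactly the points $X_j(w,\mu)$;*
2. *the derivatives $\partial X_j/\partial w$ are bounded on $V\times(0,\mu')$.*

**Proof.** The set

$$\{(w,\mu,x):\ \mu>0,\ x\in U,\ G(x,\mu)+\mu w=0\}$$

has dimension $n+1$, because $w$ is a function of $(\mu,x)$ on it. Take a cylindrical decomposition adapted to this set. Its cells above an open cell of $(w,\mu)$-space must be graphs of maps $X_j$, since otherwise their dimension would exceed $n+1$.

Refine the decomposition of $(w,\mu)$-space, with $\mu$ as last coordinate, so that it is adapted to $\{\mu>0\}$. We also arrange that on each open cell the $X_j$ are $C^1$ and each of their partial derivatives has constant sign. Above an open cell $\mathcal C$ of $w$-space, the lowest cell in $\{\mu>0\}$ is a band $0<\mu<\omega(w)$, where $\omega$ is continuous and positive, or infinite. Let $V$ be an open cube with closure in $\mathcal C$, and choose $\mu'$ with $V\times(0,\mu']$ inside this band.

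There, each coordinate of $X_j$ is monotone in each coordinate of $w$ and varies by at most $2R$. Integrating along coordinate lines gives

$$\int_V\left\|\frac{\partial X_j}{\partial w}(w,\mu)\right\|dw\le C,\qquad 0<\mu\le\mu',$$

with $C$ independent of $\mu$. For fixed $w$ the integrand is semialgebraic in $\mu$, so it has a limit in $[0,\infty]$ as $\mu\to0$. By Fatou's lemma this limit is finite for almost all $w$. Hence

$$B(w)=\max_j\ \sup_{0<\mu\le\mu'}\left\|\frac{\partial X_j}{\partial w}(w,\mu)\right\|$$

is finite almost everywhere in $V$. Being semialgebraic, $B$ is finite and continuous on an open subset of $V$ of full measure. Every point of that subset has the required property, with a smaller cube. Countably many cubes $V$ cover the open cells of $w$-space, which completes the proof. □

If $-G(p,\mu)/\mu$ has a finite limit as $\mu\to0$, we remove that one point from $\mathcal V$. From now on $v\in\mathcal V$ is fixed.

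**Theorem 2.4** *There are finitely many curves $\zeta(\mu)$, called guides, such that for small $\mu$ every starting point for $\mu$ is within $\mu^N$ of $\zeta(\mu)$ for some guide $\zeta$. Each guide has the following properties.*

1. *There is a finite set $E\subset[-\frac12,N)$, with $|E|\le4\kappa(N+1)k^{n+q+2t}$, such that*
$$\zeta(\mu)=\sum_{a\in E}u_a\mu^a+O(\mu^N),\qquad\zeta'(\mu)=O(\mu^{-3/2}). \tag{2.6}$$

2. *We have*
$$\|F_\mu(\zeta(\mu))\|=O(\mu^{N+13/4}),\qquad\|F'_\mu(\zeta(\mu))^{-1}\|=O(\mu^{-3}). \tag{2.7}$$
*On the ball of radius $\mu^4$ about $\zeta(\mu)$, the norm and the Lipschitz constant of $F'_\mu$ are $O(\mu^{-1/2})$.*

3. *Each slack and each inequality multiplier of $\zeta(\mu)$ is asymptotic to a positive multiple of some power $\mu^a$ with $a\le3/2$.*

4. *The $x$-part $X(\mu)$ of $\zeta(\mu)$ satisfies $\|X(\mu)-p\|=(C_0+o(1))\mu^{a_0}$, where $C_0>0$ and $0<a_0\le2$.*

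**Proof.** Each semialgebraic curve $\zeta_j(\mu)=Z(X_j(v,\mu),\mu)$ lies either inside $\mathcal R_\mu(2\Gamma)$ for all small $\mu$, or outside it for all small $\mu$. The guides are the curves of the first kind.

Let $z$ be a starting point. By Lemma 2.2 and (2.4),

$$\epsilon:=\|\tilde F_\mu(z)\|=O(\mu^{N+13/4}).$$

We compare $z$ with $Z(x,\mu)$. Clearly $\|\lambda_E-\tilde\lambda_E\|\le\epsilon/\mu$. For one inequality constraint, let $\Delta s,\Delta\lambda$ be the differences of the two slacks and of the two multipliers, and let $\bar s,\bar\lambda>0$ be their averages. Then

$$|\bar\lambda\Delta s+\bar s\Delta\lambda|\le\epsilon,\qquad|\Delta s-\mu\Delta\lambda|\le\epsilon,$$

and $\bar s+\mu\bar\lambda\ge\mu$ by (2.5). Therefore

$$|\Delta\lambda|\le\frac{(1+\bar\lambda)\epsilon}{\bar s+\mu\bar\lambda}\le\frac{2\epsilon}{\mu},\qquad|\Delta s|\le3\epsilon.$$

It follows that $\|z-Z(x,\mu)\|=O(\epsilon/\mu)$ and $G(x,\mu)+\mu v=O(\epsilon/\mu)$.

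The vector $w=-G(x,\mu)/\mu=v+O(\epsilon/\mu^2)$ thus lies in $V$. By Lemma 2.3, for some $j$,

$$x=X_j(w,\mu)=X_j(v,\mu)+O(\epsilon/\mu^2).$$

Consequently $\|z-\zeta_j(\mu)\|=O(\epsilon/\mu^3)=O(\mu^{N+1/4})$. This places $\zeta_j(\mu)$ in $\mathcal R_\mu(2\Gamma)$, so $\zeta_j$ is a guide.

*Property 1.* On a guide the multipliers are $O(\mu^{-1/2})$ and the slacks $\mu\tilde\lambda_I-\tilde g$ are bounded. The Puiseux expansion therefore has no exponent below $-1/2$, which gives (2.6). We count the exponents at the end.

*Property 2.* The first estimate in (2.7) follows from (2.4), since $\tilde F_\mu(\zeta(\mu))=0$. For the second, separate $x$ from the other variables, and the first block of equations from the others:

$$\tilde F'_\mu(\zeta(\mu))=\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix}.$$

The matrices $J_{12}$ and $J_{21}$ are bounded. After permutations, $J_{22}$ is block diagonal, with blocks $-\mu I$ and

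$$\begin{pmatrix}(\tilde\lambda_I)_j&\tilde s_j\\1&-\mu\end{pmatrix}.$$

By (2.5), $\|J_{22}^{-1}\|=O(1/\mu)$. The Schur complement $J_{11}-J_{12}J_{22}^{-1}J_{21}$ equals $\partial G/\partial x$. Differentiating $G(X_j(w,\mu),\mu)+\mu w=0$ shows that its inverse is $-\mu^{-1}\partial X_j/\partial w=O(1/\mu)$.

The block inversion formula now gives $\|\tilde F'_\mu(\zeta(\mu))^{-1}\|=O(\mu^{-3})$, and (2.4) transfers this bound to $F'_\mu$. The bounds on the ball follow from (1.3), because there $x$ and $s$ are bounded and $\lambda=O(\mu^{-1/2})$.

*Property 3.* Since $\tilde s_j(\tilde\lambda_I)_j=\mu$ and both factors are $O(\mu^{-1/2})$, both are bounded below by a positive multiple of $\mu^{3/2}$. Their leading Puiseux terms have the stated form.

*Property 4.* We know that $X(\mu)\to p$. If $X(\mu)-p=o(\mu^2)$, the Lipschitz bound on $G$ would give $v=-G(p,\mu)/\mu+o(1)$. This value of $v$ was excluded, so the leading exponent is at most 2.

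*The number of exponents.* The system $\tilde F_\mu(z)=0$ is polynomial in $z$ and $\varrho=\mu^{1/(4\kappa)}$, with degree at most $k$ in $z$. Write $\zeta=Y(\varrho^{1/\nu})$, where $Y$ is a convergent Laurent series and $\nu$ is minimal.

By analytic continuation, $Y(\xi)$ solves the system with $\varrho=\xi^\nu$ for all small complex $\xi\ne0$. It is a nonsingular solution, because the Jacobian determinant is meromorphic in $\xi$ and not identically zero. By minimality of $\nu$, the points $Y(\omega\xi)$ with $\omega^\nu=1$ are distinct for small $\xi\ne0$. Bézout's theorem gives $\nu\le k^{n+q+2t}$. The elements of $E$ are multiples of $1/(4\kappa\nu)$ in $[-\frac12,N)$, and the bound on $|E|$ follows. □

We denote by $m_0$ the largest value of $|E|$ among the guides.

## 3. Following a Guide with One Step

Fix a guide $\zeta$. We say that $z$ is *accurate for $\mu$* if $\|z-\zeta(\mu)\|\le\mu^N$. The first lemma shows that one Newton step repairs a moderate loss of accuracy.

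**Lemma 3.1** *Let $C>0$, and let $\mu^+$ be sufficiently small, depending on $C$. If*

$$\|\hat z-\zeta(\mu^+)\|\le C(\mu^+)^{N-1/3}, \tag{3.1}$$

*then $F'_{\mu^+}(\hat z)$ is invertible, and every $z^+$ given by (1.4)–(1.5) is accurate for $\mu^+$.*

**Proof.** In this proof we write $\mu,F,\zeta$ for $\mu^+,F_{\mu^+},\zeta(\mu^+)$. Since $N\ge5$, we have $\|\hat z-\zeta\|\le\mu^4$. Property 2 then gives

$$\|F'(\zeta)^{-1}\|\,\|F'(\hat z)-F'(\zeta)\|=O(\mu^{1/2}),$$

so $\|F'(\hat z)^{-1}\|=O(\mu^{-3})$. It also gives $\|F(\hat z)\|=O(\mu^{N-5/6})$. Because $\alpha(N-1)\ge4$, (1.5) implies $\|r\|=O(\mu^{N+19/6})$. Now

$$F'(\hat z)(z^+-\zeta)=\big[F'(\hat z)(\hat z-\zeta)-F(\hat z)+F(\zeta)\big]-F(\zeta)+r.$$

The bracket is $O(\mu^{-1/2}\|\hat z-\zeta\|^2)=O(\mu^{2N-7/6})$. All three terms on the right are therefore $O(\mu^{N+19/6})$. Hence $\|z^+-\zeta\|=O(\mu^{N+1/6})$, which is at most $\mu^N$ for small $\mu$. □

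The algorithm does not know the exponents in (2.6). To obtain $\hat z$ without them we fit a linear recurrence, as in Prony's method and minimal polynomial extrapolation [16].

For a real polynomial $Q(\xi)=\sum_{j=0}^mQ_j\xi^j$ and vectors $y_0,y_1,\dots$, put

$$|Q|=\sum_{j=0}^m|Q_j|,\qquad(Qy)_l=\sum_{j=0}^mQ_jy_{l+j}.$$

Given $y_0,\dots,y_{2m-1}$ and $K\ge1$, let $Q$ be any solution of the convex problem

$$\text{minimize }\sum_{l=0}^{m-1}\|(Qy)_l\|^2\quad\text{subject to}\quad Q_m=1,\quad|Q|\le K, \tag{3.2}$$

and set

$$\hat z=-\sum_{j=0}^{m-1}Q_jy_{m+j}. \tag{3.3}$$

This problem has $m$ unknowns and needs no evaluation of $f$, $g$ or $h$. Its solution may be poorly determined, but the prediction is stable.

**Lemma 3.2** *Let $y_{2m}$ be a further vector. Suppose that a real monic polynomial $P$ of degree $m$ satisfies $|P|\le K$ and $\|(Py)_l\|\le\epsilon$ for $0\le l\le m$. Then*

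$$\|\hat z-y_{2m}\|\le(1+\sqrt m)K\epsilon.$$

**Proof.** Since $P$ is feasible in (3.2), we have $\|(Qy)_l\|\le\sqrt m\,\epsilon$ for $l<m$. Moreover

$$\sum_{l=0}^mP_l(Qy)_l=\sum_{l=0}^mQ_l(Py)_l,$$

because both sides equal $\sum_{l,j}P_lQ_jy_{l+j}$. The last term on the left is $y_{2m}-\hat z$. The other terms on the left have total norm at most $K\sqrt m\,\epsilon$, and the right side has norm at most $K\epsilon$. □

Let $z$ be the iterate for $\mu$. We use two kinds of step.

- A *short step* has $\mu-\mu^{N+2}\le\mu^+<\mu$ and $\hat z=z$.
- A *long step with memory $m$* has
$$\mu^{1+\delta_m}\le\mu^+\le\frac{\mu}{2},\qquad\delta_m=\frac1{6m(N+3)}. \tag{3.4}$$
With $\gamma=\mu^+/\mu$, we let $y_l$ be the iterate for the parameter $\gamma^{l-2m}\mu^+$, for $0\le l<2m$. We compute $\hat z$ from (3.2)–(3.3) with $K=\gamma^{-2m}$.

**Theorem 3.3** *Let $\mu$ be small. Consider a short step, or a long step with memory $m\ge m_0$. If the iterates used to form $\hat z$ are accurate for their parameters, then the step (1.4)–(1.5) is well defined and $z^+$ is accurate for $\mu^+$.*

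**Proof.** We verify (3.1) with a constant independent of $m$. For a short step, (2.6) gives

$$\|z-\zeta(\mu^+)\|\le\mu^N+O(\mu^{N+1/2})=O((\mu^+)^N).$$

For a long step, put $y_{2m}=\zeta(\mu^+)$ and

$$P(\xi)=\xi^{m-|E|}\prod_{a\in E}(\xi-\gamma^a).$$

Since $\gamma\le1/2$ and $a\ge-1/2$, we have $|P|\le(1+\gamma^{-1})^m\le K$. By (3.4),

$$K^{N+3}\le\mu^{-1/3}\le(\mu^+)^{-1/3}.$$

All parameters involved are at most $K\mu^+\le\sqrt{\mu^+}$, and so are small. Accuracy and (2.6) give

$$y_l=\sum_{a\in E}u_a(K\mu^+)^a\gamma^{al}+O\big((K\mu^+)^N\big),\qquad0\le l\le2m.$$

The polynomial $P$ annihilates each sequence $\gamma^{al}$, so $\|(Py)_l\|=O(K^{N+1}(\mu^+)^N)$. Since $1+\sqrt m\le4^m\le K$, Lemma 3.2 yields

$$\|\hat z-\zeta(\mu^+)\|=O\big(K^{N+3}(\mu^+)^N\big)=O\big((\mu^+)^{N-1/3}\big).$$

Lemma 3.1 completes the proof. □

## 4. Feasibility and the Stopping Test

Accuracy makes both a line search and an inner iteration unnecessary.

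**Theorem 4.1** *Let $\mu$ be small and $0<\mu^+<\mu$. Suppose that $z$ and $z^+$ are accurate for $\mu$ and $\mu^+$, and that $0<1-\tau\le\frac12(\mu^+/\mu)^2$. Then*

$$s^+\ge(1-\tau)s>0,\qquad\lambda_I^+\ge(1-\tau)\lambda_I>0,\qquad\|F_{\mu^+}(z^+)\|\le(\mu^+)^{N-1}.$$

**Proof.** Consider one slack or one inequality multiplier. By Property 3, and since $N>3/2$, its values at $z$ and $z^+$ are $(C+o(1))\mu^a$ and $(C+o(1))(\mu^+)^a$, with $C>0$ and $a\le3/2$. Both are positive, and for small $\mu$ their ratio is at least $\frac12(\mu^+/\mu)^2$. Property 2 gives $\|F_{\mu^+}(z^+)\|=O((\mu^+)^{N-1/2})$, which implies the last inequality. □

In particular the test $\|F_{\mu^+}(z^+)\|\le\theta\mu^+$ of [4] holds for every fixed $\theta>0$, once $\mu$ is small.

## 5. Two Implementations

A long step needs earlier iterates whose parameters are in geometric progression. We arrange this on a grid of values $\mu=2^{-i}$, divided into blocks $2^\ell\le i<2^{\ell+1}$. The memory in block $\ell$ is chosen in one of two ways.

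**Strategy 1: (Fixed memory.)** Use the same $m\ge m_0$ in every block.

**Strategy 2: (Growing memory.)** Use $m=\ell$. This needs no knowledge of $m_0$. In case (a) it needs no knowledge of $\kappa$ either.

Let $T_\ell$ be the largest power of two not exceeding $\delta_m2^\ell$. Under either strategy $T_\ell$ is nondecreasing for $\ell\ge1$. Given the initial parameter $\mu_0$, let $\ell_0$ be the least positive integer with $2^{-2^{\ell_0}}<\mu_0$ and $T_{\ell_0}\ge1$. The grid consists of the values $2^{-i}$ for which $i$ lies in a block $\ell\ge\ell_0$ and is a multiple of $T_\ell$.

The iteration has two phases.

1. From a starting point for $\mu_0$, take short steps, with $\mu^+$ equal to the larger of $\mu-\mu^{N+2}$ and the next grid value. Stop on reaching $i=2^{\ell_0+1}$.
2. From then on, move from $i$ in block $\ell$ to $i+T_\ell$ by one long step.

We number all the iterates consecutively as $z_j$, with parameters $\mu_j$.

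**Theorem 5.1** *Suppose that Assumptions I hold. In case (b), let $\bar x$ satisfy $\|\bar x-x^*\|<R/2$ and lie outside the null set of Lemma 2.1. Let $v$ belong to the open set $\mathcal V$ of full measure constructed in Section 2. Then*

$$m_0\le4\kappa(N+1)k^{n+q+2t},$$

*and there is $\bar\mu>0$ such that the following holds. From every starting point (2.2) for a parameter $\mu_0\le\bar\mu$, and with either strategy, the iteration is well defined and takes one full step (1.4)–(1.5) per barrier parameter. Moreover:*

*(i) every step satisfies the fraction to the boundary rule for $s$ and $\lambda_I$, with $\tau=1-\mu_j$;*

*(ii) every iterate satisfies $\|F_{\mu_j}(z_j)\|\le\mu_j^{N-1}$;*

*(iii) $x_j$ converges Q-superlinearly to $p\in X^*$.*

*With Strategy 1 the Q-order is at least $1+1/(24m(N+3))$, and $\|x_j-p\|\le\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ steps as $\varepsilon\to0$. With Strategy 2 it is reached in $O((\log\log(1/\varepsilon))^2)$ steps.*

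**Proof.** The bound on $m_0$ is part of Theorem 2.4. By the same theorem, $z_0$ is accurate with respect to some guide, which we fix. We take $\bar\mu$ so small that $\ell_0\ge m_0$. The memory is then sufficient under Strategy 2 as well.

The first phase is finite, because $\mu^{N+2}$ is bounded away from zero during it.

Consider an index $i$ in a block $\ell>\ell_0$. Since $1\le T_\ell\le\delta_mi$, condition (3.4) holds. The long step needs the indices $i-lT_\ell$ for $0\le l<2m$. These are multiples of $T_\ell$, and hence of $T_{\ell-1}$. They are at least $2^\ell(1-2m\delta_m)\ge2^{\ell-1}$. They therefore belong to the grid and have been visited. By Theorem 3.3 and induction, all iterates are accurate.

For short steps $\mu^+/\mu\ge1/2$, and for long steps $\mu^+/\mu\ge\mu^{1/48}$. In both cases $\mu\le\frac12(\mu^+/\mu)^2$ for small $\mu$. Theorem 4.1 now gives (i) and (ii).

Since $a_0\le2<N$, Property 4 and accuracy give

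$$\|x_j-p\|=(C_0+o(1))\mu_j^{a_0}. \tag{5.1}$$

In block $\ell$ we have $\mu_{j+1}/\mu_j=2^{-T_\ell}$, which tends to zero. This proves (iii).

Furthermore $T_\ell>\delta_m2^{\ell-1}>\delta_mi/4$, so $\mu_{j+1}\le\mu_j^{1+\delta_m/4}$. With (5.1), this gives the order for Strategy 1.

Finally, block $\ell$ takes $2^\ell/T_\ell<12m(N+3)$ steps. By (5.1), the accuracy $\varepsilon$ is reached by block $\log_2\log_2(1/\varepsilon)+O(1)$. Summing over the blocks, with $m$ fixed or $m=\ell$, gives the two counts. □

By (ii), (1.3) and the bound $\lambda=O(\mu^{-1/2})$, the KKT residual of (1.1) at $z_j$ is $O(\sqrt{\mu_j}+\rho_{\mu_j})$. It thus tends to zero R-superlinearly, even when the multipliers are unbounded.

## 6. The Need for Smoothness

The number of derivatives in Assumptions I grows with $\kappa$. We now show that it must, and that smoothness cannot replace the error bound. The argument is an adversary construction of the kind used to prove the optimality of bisection [17].

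By a *method* we mean a deterministic rule that chooses points $x_1,x_2,\dots$ in $\mathbf R$, using the values of $f$ and of any of its derivatives at the earlier points.

**Theorem 6.1** *Let an integer $\kappa\ge2$ and a countable family of methods be given. There are $f\in C^{\kappa-1}(\mathbf R)$ and a point $x^*$ with*

$$f(x)-f(x^*)\ge(|x-x^*|/36)^\kappa\qquad\text{for }|x-x^*|\le4,$$

*such that every method in the family satisfies*

$$\min_{j\le J}|x_j-x^*|\ge81^{-J}\qquad\text{for infinitely many }J. \tag{6.1}$$

*There is also a function $f\in C^\infty(\mathbf R)$, with a unique global minimizer $x^*$, for which every method in the family satisfies (6.1).*

**Proof.** Let $\chi:\mathbf R\to[0,1]$ be a $C^\infty$ function that equals 0 on $[-1,1]$ and 1 outside $(-3,3)$. Put $L_i=9^{-i}$, $c_0=0$ and $c_i=c_{i-1}\pm6L_i$, with signs to be chosen. Let $x^*=\lim c_i$ and

$$f(x)=\sum_{i\ge1}L_i^\kappa\,\chi\!\left(\frac{x-c_i}{L_i}\right).$$

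The series and its first $\kappa-1$ derivatives converge uniformly. Since $|c_{i'}-c_i|\le L_i$ for $i'\ge i$, we have $|x^*-c_i|\le L_i$, and so $f(x^*)=0$.

Given $0<|x-x^*|\le4$, take the least $i\ge1$ with $4L_i\le|x-x^*|$. Then $|x-c_i|\ge3L_i$ and $|x-x^*|\le36L_i$. The $i$-th term alone gives the growth condition.

Now let $x$ be any point, and choose the $i$-th sign so that $|x-c_i|\ge6L_i$. Whatever the later signs are, $|x-x^*|\ge5L_i$, and $\chi$ equals 1 near $x$ in every term of index at least $i$. Thus $f$ is already determined in a neighborhood of $x$.

List the methods so that each occurs infinitely often, and fix the first sign arbitrarily. Suppose that $J$ signs have been fixed. Run the next method on the list from its beginning. For $j=1,\dots,J$, choose sign $J+j$ as above, with $x$ equal to its $j$-th point. This determines the information returned at that point, so the run agrees with the run on the final $f$. Each of these $J$ points is at distance at least $9^{-2J}$ from $x^*$. Repeating with $2J$ in place of $J$ proves (6.1).

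For the last assertion, replace the weights $L_i^\kappa$ by $9^{-i^2}$. □

This bound applies to local statements such as Theorem 5.1. In case (a), take exact solves, a fixed rule for choosing $Q$, and rational $v$, $\mu_0$ and $z_0$. Count both $\hat z$ and $z^+$ as points of the method, and continue arbitrarily if a step is undefined. This gives a countable family. Rational data suffice, because $\mathcal V$ is open and the starting points contain an open set. Theorem 5.1 would therefore be false with $k=\kappa-1$. For isolated solutions, the requirement $k=18\kappa$ is optimal up to a constant factor.

## 7. Final Remarks

We have shown that the three properties established in [4] can be obtained from a Hölder error bound and finite smoothness. The cost per barrier parameter is still one evaluation of second derivatives and one inexact linear solve, together with the fitting problem (3.2).

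The result has a price. On regular problems the step of [4] needs fewer derivatives and has a higher order, so Theorem 5.1 does not supersede it there. Our worst case bound on $m_0$ is exponential in the dimension, and the guaranteed order can be very close to one. The starting accuracy (2.2) is stricter than that of [4], and the first phase, although independent of the final accuracy, may be long. The analysis also assumes exact arithmetic.

Two questions remain open. One is the exact number of derivatives needed for an isolated solution, which lies between $\kappa$ and $18\kappa$. The other is whether $O(\kappa)$ derivatives suffice when the solutions are not isolated.
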